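# Testing fermionic Gaussianity costs about three more copies than verifying a known state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure fermionic Gaussian states can be distinguished from states that are $\varepsilon$-far from all of them using $\Theta(\varepsilon^{-2}\log(1/\delta))$ copies. The precise number of copies, and whether Bell sampling attains it, have remained open. Here we solve the problem exactly for all $\varepsilon\le 3/10$. For every number of copies and every number $n\ge4$ of modes, we give a closed formula for the smallest error of any tester, with one- or two-sided error, on pure or mixed inputs. As $\varepsilon\to0$, the sample-complexity exceeds that of verifying a *known* state by three copies, up to rounding. For all $\varepsilon\le1/2$ it exceeds it by at most fourteen. Bell sampling uses asymptotically four times as many copies as necessary.

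## 1. Introduction

Quantum property testing asks how many copies of an unknown state are needed to decide whether it belongs to a given family or is far from it. For pure fermionic Gaussian states on $n$ modes, the standard test uses Bravyi's operator $\Lambda=\sum_\mu c_\mu\otimes c_\mu$ [1]. This operator annihilates two copies of any Gaussian state and can be measured by Bell sampling [2, 3]. West and Larocca [4, Theorem 2] proved that repeating this test decides the problem at trace distance $\varepsilon$ and failure probability $\delta$ with $2\lceil8\varepsilon^{-2}\log(1/\delta)\rceil$ copies, and that this order is optimal. Mode-independent bounds were obtained concurrently by Iyer et al. [5], Yaghubi Rad et al. [6] and Briët et al. [7].

These results fix the sample-complexity up to a constant factor. West and Larocca ask whether collective tests can improve the precise number of copies, and Ref. [6] asks what happens for mixed inputs. We determine the number itself, for both kinds of input. For $n\ge4$ and $\varepsilon\le3/10$, the best $k$-copy test that accepts every Gaussian state accepts a worst-case $\varepsilon$-far state with probability exactly

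$$
\Phi_k(\varepsilon)=\sum_{j=0}^k\frac{\binom{j+2}{2}\binom{k-j+2}{2}}{\binom{k+2}{2}}\,(1-\varepsilon^2)^{k-j}\varepsilon^{2j}. \tag{1}
$$

For small $\varepsilon$ and large $k$ this is close to $(1-\varepsilon^2)^{k-3}$, whereas verifying one known state has error $(1-\varepsilon^2)^k$. For example, at $\varepsilon=0.1$ and $\delta=0.01$ with one-sided error:

| Procedure | Copies |
|---|---|
| Bell sampling, as guaranteed in [4] | 7370 |
| Bell sampling, exact worst case | 1858 |
| Optimal Gaussianity test, any $n\ge4$ | 462 |
| Verifying a known state | 459 |

The optimal measurement projects onto the span of the Gaussian tensor powers. It is well known that such projectors are optimal among perfectly complete tests [8, 9], so the task is to find the worst-case input. The closest earlier results are the following.

- For $k=2$ and pure inputs of definite parity, Eq. (1) as an upper bound follows from the local estimate and path argument of Ref. [4].
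- Ref. [6] uses the $k$-copy projector for tolerant testing. It expands around a closest Gaussian state, with $k$ set by the relative gap between the two thresholds.
- An exact worst-case curve is known for the two-copy product test [10].

We need $k$ of order $\varepsilon^{-2}$ and larger, and hence a sharp estimate that is uniform in both $k$ and $n$.

We keep two ideas from Ref. [4]: expanding around a closest Gaussian state, and passing from a local bound to a global one. The new step is to use one quadratic equation of the Gaussian family to rewrite the whole tensor power of the input as a much shorter vector with the same accepted component. We describe this for a general family first, and then specialise to fermions.

## 2. The general case

Let $\mathcal M$ be a set of unit vectors in a finite-dimensional space with a fixed orthonormal basis. Let $P_k^{\mathcal M}$ project onto $\operatorname{span}\{v^{\otimes k}:v\in\mathcal M\}$.

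We identify a symmetric $k$-tensor $T$ with the polynomial $T(w)=\langle\bar w^{\otimes k}|T\rangle$, so that vectors become linear forms. Polynomials carry the Fischer inner product, in which monomials are orthogonal and $\|\prod_i w_i^{m_i}\|_{\rm F}^2=\prod_i m_i!$. Thus $\|T\|^2=\|T\|_{\rm F}^2/k!$. If $T(w)=H(w)$ whenever $\bar w\in\mathcal M$, then $P_k^{\mathcal M}T=P_k^{\mathcal M}H$, and so

$$
\|P_k^{\mathcal M}T\|^2\le\|H\|_{\rm F}^2/k!. \tag{2}
$$

We apply this to $T=(e+\xi)^{\otimes k}$, where $e$ is a basis vector, $\xi\perp e$, and $x=\|\xi\|^2>0$.

**Definition 1.** Let $Q(w)=\frac12w^TMw$, with $M$ symmetric, be a quadratic form that does not involve the variable $e$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M$, and put $\tau=\|M\bar\xi\|^2/x$. We call $Q$ a *certificate* for $e+\xi$ if

- (C1) $e(w)\xi(w)=Q(w)$ whenever $\bar w\in\mathcal M$;
- (C2) $\sigma_1^2+\sigma_2^2\le2x$ and $\frac12\sum_i\sigma_i^2\le3x-2\tau$;
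- (C3) $\xi^\dagger M\bar\xi=0$ and $\tau\le3x/8$.

Write $(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$ and

$$
p_k(x)=\sum_{j=0}^k\frac{k!\,(3)_j(3)_{k-j}}{(3)_k\,j!\,(k-j)!}\,x^j .
$$

With $F=1-\varepsilon^2$ and $x=\varepsilon^2/F$, we have $\Phi_k(\varepsilon)=F^kp_k(x)$.

Condition (C1) lets us replace any factor $e\xi$ in $(e+\xi)^k$ by $Q$. We take the proportions from the classical harmonic projection in eight variables:

$$
H=\sum_{a+b+2l=k}\kappa_{abl}\,e^a\xi^bQ^l,\qquad
\kappa_{abl}=\frac{k!\,(3)_{a+l}(3)_{b+l}}{(3)_k\,a!\,b!\,l!\,(3)_l}. \tag{3}
$$

The Chu–Vandermonde identity states that

$$
\sum_{l=0}^{\min(j,k-j)}\frac1{(k-j-l)!\,(j-l)!\,l!\,(\alpha)_l}=\frac{(\alpha)_k}{j!\,(k-j)!\,(\alpha)_j(\alpha)_{k-j}}. \tag{4}
$$

Hence the coefficients $\kappa_{abl}$ with $b+l=j$ sum to $\binom kj$. It follows that $H=(e+\xi)^k$ whenever $\bar w\in\mathcal M$, and it remains to bound $\|H\|_{\rm F}$.

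Put $\omega_{bl}=a!\,b!\,(l!)^2\kappa_{abl}^2/k!$, where $a=k-b-2l$, and put $\omega_{bl}=0$ if $b+2l>k$. Define

$$
\theta_m=\omega_{0m},\qquad W_l=\sum_b\omega_{bl}x^b,\qquad
\mathcal W\Big[\sum_ld_ly^l\Big]=\sum_lW_ld_l,\qquad
D(y)=\prod_i(1-\sigma_i^2y)^{-1/2}.
$$

We need three lemmas. They and all later lemmas are proved in Appendix A.

**Lemma 1.** We have $\mathcal W[(1-xy)^{-3}]=p_k(x)$. Moreover, $\omega_{bl}\le\theta_m(3+m)_b/b!$ whenever $l\ge m$.

If $\tau=0$, the terms of $H$ are orthogonal and $\|H\|_{\rm F}^2/k!=\mathcal W[D]$. To control the general case, set

$$
\sigma=\sqrt{2x},\qquad \zeta=\frac{x\tau}{1-2x},\qquad
E_\alpha(z)=(1-\sigma z)^{-1}\big(1-x-(1+\sigma)z\big)^{-\alpha}.
$$

**Lemma 2.** If $Q$ is a certificate and $x\le1/3$, then

$$
\frac{\|H\|_{\rm F}^2}{k!}\le\mathcal W[D]+\theta_1D(1)\big(E_4(\zeta)-E_4(0)\big)
\qquad\text{and}\qquad
\frac{\|H\|_{\rm F}^2}{k!}\le D(1)E_3(\zeta).
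$$

The next lemma says that six equal singular values are the worst case, with a gain proportional to $\tau$.

**Lemma 3.** Let $Q$ be a certificate. If $x\le1/3$, then $D(1)\le(1-x)^{-3}$. If $x\le1/10$, then $\mathcal W[D]\le p_k(x)-2\tau\theta_1$.

This gain pays for the error term in Lemma 2.

**Theorem 1.** If $e+\xi$ has a certificate, then for every $k\ge1$,

$$
\|P_k^{\mathcal M}(e+\xi)^{\otimes k}\|^2\le
\begin{cases}p_k(x)&\text{if }x\le1/10,\\ (1+x)^{14}&\text{if }x\le1/3.\end{cases}
$$

*Proof.* Let $x\le1/10$. Then $\sigma\le0.45$, $\zeta\le\tau/8\le0.005$ and $D(1)\le1.4$. For $0\le z\le\zeta$ we have $1-\sigma z\ge0.997$ and $1-x-(1+\sigma)z\ge0.89$. Therefore

$$
E_4(z)\le1.6,\qquad \frac{E_4'(z)}{E_4(z)}\le\frac{0.45}{0.997}+\frac{5.8}{0.89}<7 .
$$

The error term in Lemma 2 is thus at most $1.4\cdot11.2\cdot\theta_1\tau/8\le2\tau\theta_1$. Lemma 3 and Eq. (2) give the first bound.

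For $x\le1/3$, Lemmas 2 and 3 and condition (C3) give the upper bound

$$
J(x)=(1-x)^{-3}E_3\Big(\frac{3x^2}{8(1-2x)}\Big).
$$

The function $\log J$ is a sum of terms $-\log(1-\varphi(x))$ with $\varphi$ convex and $\varphi(0)=0$. So it is convex and vanishes at zero. Also $J(1/3)<3.375/(0.897\cdot0.439^3)<45<(4/3)^{14}$. Since $14\log(1+x)$ is concave, $J(x)\le(1+x)^{14}$ on $[0,1/3]$. ∎

## 3. Fermionic Gaussianity testing

Let $\mathcal H_n=\bigwedge\mathbb C^n$ be the Fock space, with vacuum $|\varnothing\rangle$, Majoranas $c_1,\dots,c_{2n}$, parity operator $\Pi$ and parity sectors $\mathcal H_{n,\pm}$. The *matchgate group* is the connected compact group generated by the unitaries $\exp(\vartheta c_\mu c_\nu)$, $\mu<\nu$. The even pure Gaussian states $\mathcal G_+$ form the orbit of the vacuum. The odd ones are $\mathcal G_-=c_1\mathcal G_+$, and $\mathcal G=\mathcal G_+\cup\mathcal G_-$.

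We use two standard facts. First, $\Lambda g^{\otimes2}=0$ for $g\in\mathcal G$ [1]. Second, up to scalars, the Gaussian states with nonzero vacuum amplitude are exactly the vectors $\sum_mZ^{\wedge m}/m!$ with $Z\in\bigwedge^2\mathbb C^n$ [11], and these are dense in $\mathcal G_+$. Consequently, the $2m$-particle components of any $g\in\mathcal G_+$ satisfy

$$
g_0\,g_{2m}=\tfrac1m\,g_2\wedge g_{2m-2}. \tag{5}
$$

Let $P_{k,\pm}$ project onto $\operatorname{span}\{g^{\otimes k}:g\in\mathcal G_\pm\}$, and let $P_k=P_{k,+}+P_{k,-}$. For a density matrix $\rho$, put

$$
f_k(\rho)=\operatorname{tr}[P_k\rho^{\otimes k}],\qquad F_{\mathcal G}(\rho)=\max_{g\in\mathcal G}\langle g|\rho|g\rangle .
$$

Call $\rho$ *$\varepsilon$-far* if $F_{\mathcal G}(\rho)\le1-\varepsilon^2$. For pure states this means trace distance at least $\varepsilon$ from $\mathcal G$. For mixed states it is implied by that condition.

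Any $k$-copy tester, however collective or adaptive, is described by its accepting effect $0\le E\le\mathbb 1$. It has *completeness error* $\delta_0$ if it accepts every $g\in\mathcal G$ with probability at least $1-\delta_0$. Its *soundness error* is its largest acceptance probability on an $\varepsilon$-far state.

**Theorem 2.** Let $n\ge4$, $k\ge1$ and $0\le\delta_0<1$. Consider the least soundness error of a $k$-copy tester with completeness error $\delta_0$. The following hold whether the input is promised to be pure or may be mixed.

1. For $0<\varepsilon\le3/10$, the least error equals $(1-\delta_0)\Phi_k(\varepsilon)$.
2. For $0<\varepsilon\le1/2$, it lies between $(1-\delta_0)\Phi_k(\varepsilon)$ and $(1-\delta_0)(1-\varepsilon^2)^{k-14}$.

The tester $E=(1-\delta_0)P_k$ satisfies both upper bounds.

*Proof.* Put $F=1-\varepsilon^2$ and $x=\varepsilon^2/F$, so that $F=1/(1+x)$. In case 1 we have $x\le1/10$, and we set $\beta(u)=p_k(u)$. In case 2 we have $x\le1/3$, and we set $\beta(u)=(1+u)^{14}$. Both upper bounds amount to

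$$
F_{\mathcal G}(\rho)\le F\quad\Longrightarrow\quad f_k(\rho)\le F^k\beta(x). \tag{6}
$$

This is trivial for $k=1$. Steps 1–3 prove it for $k\ge2$, and Step 4 proves the lower bound.

*Step 1.* Suppose first that $\rho$ is supported on $\mathcal H_{n,+}$. The following lemma takes the place of the path property of Ref. [4].

**Lemma 4.** For $k\ge2$, every local maximum of $f_k$ on the density matrices of $\mathcal H_{n,+}$ is a pure Gaussian state.

A maximiser of $f_k$ on the compact set $\{F_{\mathcal G}\le F\}$ must therefore have $F_{\mathcal G}=F$, since otherwise it would be a local maximum. So we may assume $F_{\mathcal G}(\rho)=F$.

*Step 2.* Purify $\rho$ to $\Psi\in\mathcal H_{n,+}\otimes\mathcal R$, and let $\mathcal M=\{g\otimes r:g\in\mathcal G_+,\ \|r\|=1\}$. The range of $P_k^{\mathcal M}$ is $\operatorname{ran}P_{k,+}\otimes\operatorname{Sym}^k\mathcal R$. The vector $(P_{k,+}\otimes\mathbb 1)\Psi^{\otimes k}$ is invariant under permuting whole copies, and under permuting the fermionic registers alone. It is therefore symmetric in the ancillas, which gives $f_k(\rho)=\|P_k^{\mathcal M}\Psi^{\otimes k}\|^2$.

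The largest fidelity of $\Psi$ with $\mathcal M$ is $F$. After applying a matchgate and choosing a basis $r_0,r_1,\dots$ of $\mathcal R$, it is attained at $e=|\varnothing\rangle\otimes r_0$. Write $\Psi=\sqrt F(e+\xi)$, so that $\|\xi\|^2=x$.

As in Ref. [4], we differentiate the overlap along the real and imaginary tangent directions of $\mathcal M$ at $e$. This shows that $\xi$ is orthogonal to every $|ij\rangle\otimes r_0$ and every $|\varnothing\rangle\otimes r_i$. Thus

$$
\xi=\sum_{m\ge2}\chi_{2m}\otimes r_0+\sum_{i\ge1}\chi^{(i)}\otimes r_i, \tag{7}
$$

where $\chi_{2m}$ has $2m$ particles and $\chi^{(i)}\perp|\varnothing\rangle$.

Eq. (5) now supplies a quadratic form satisfying (C1). The main point in checking (C2) is an inequality for four fermions.

**Lemma 5.** For $\chi\in\bigwedge^4\mathbb C^n$, the two largest singular values of the symmetric bilinear form $(u,v)\mapsto\langle\chi|u\wedge v\rangle$ on $\bigwedge^2\mathbb C^n$ satisfy $s_1^2+s_2^2\le2\|\chi\|^2$.

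**Lemma 6.** For every nonzero $\xi$ of the form (7), the vector $e+\xi$ has a certificate.

Theorem 1 now proves (6) for even states.

*Step 3.* Let $\rho$ be arbitrary, with weight $p$ in the even sector and normalised even block $\rho_+$. Conjugating by $c_1$ if necessary, assume $p\ge1/2$. Then

$$
f_k(\rho)\le p^kf_k(\rho_+)+(1-p)^k .
$$

Put $x'=\max(p-F,0)/F\in[0,x]$. If $p\le F$, the right side is at most $p^k+(1-p)^k\le F^k+(1-F)^k$. If $p>F$, then $F_{\mathcal G}(\rho_+)\le F/p=1/(1+x')$, and the even case applies to $\rho_+$. In both cases,

$$
f_k(\rho)\le F^k\big[\beta(x')+(x-x')^k\big]\le F^k\beta(x).
$$

For $\beta=p_k$, the last step holds because $p_k$ is monic of degree $k$ with nonnegative coefficients. For $\beta(u)=(1+u)^{14}$, it holds because $\beta'\ge1$ and $x\le1$. This proves (6).

*Step 4.* We use the four-mode hard instance that also appears in Ref. [5].

**Lemma 7.** For $\varepsilon\le1/2$, the state $\psi_\varepsilon=\sqrt{1-\varepsilon^2}\,|\varnothing\rangle+\varepsilon|1234\rangle$ satisfies $F_{\mathcal G}(\psi_\varepsilon)=1-\varepsilon^2$ and $f_k(\psi_\varepsilon)=\Phi_k(\varepsilon)$.

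Given a tester $E$, let $\bar E$ be the Haar average of $(U^\dagger)^{\otimes k}EU^{\otimes k}$ over the matchgate group. Then $\bar E$ commutes with the total particle number, whose kernel is spanned by $|\varnothing\rangle^{\otimes k}$. So this vector is an eigenvector of $\bar E$, with some eigenvalue $\gamma\ge1-\delta_0$.

By invariance, $\bar Eg^{\otimes k}=\gamma g^{\otimes k}$ for every $g\in\mathcal G_+$, and hence $\bar E\ge(1-\delta_0)P_{k,+}$. By Lemma 7, $E$ accepts some pure $\varepsilon$-far state $U\psi_\varepsilon$ with probability at least $(1-\delta_0)\Phi_k(\varepsilon)$. ∎

To express this as a number of copies, fix $0<\delta<1-\delta_0$ and put

$$
L=\frac{\log((1-\delta_0)/\delta)}{-\log(1-\varepsilon^2)} .
$$

Verifying a known state, say the vacuum, takes exactly $\lceil L\rceil$ copies. The effect $(1-\delta_0)|\varnothing\rangle\langle\varnothing|^{\otimes k}$ achieves this. The lower bound is Step 4, with the average taken only over the phases generated by particle number.

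**Corollary 1.** For $n\ge4$, let $N$ be the least number of copies that tests Gaussianity with completeness error $\delta_0$ and soundness error at most $\delta$. If $\varepsilon\le1/2$, then $\lceil L\rceil\le N\le\lceil L\rceil+14$. If $\varepsilon\le3/10$, then

$$
N=\min\{k:(1-\delta_0)\Phi_k(\varepsilon)\le\delta\}=\big\lceil L+3+O(\varepsilon^2+1/L)\big\rceil,
\qquad N\le\lceil L\rceil+4 .
$$

*Proof.* The first claim and the exact formula follow from Theorem 2 and $\Phi_k\ge F^k$. Define $\nu_k$ by $p_k(x)=(1+x)^{\nu_k}$. The condition on $k$ then reads $k\ge L+\nu_k$. Comparing coefficients gives

$$
1+\frac{3k}{k+2}\,x\le p_k(x)\le(1-x)^{-3}.
$$

For $x\le1/10$ this yields $0\le\nu_k\le4$ and $\nu_k=3+O(x+1/k)$. ∎

## 4. Few-copy testing

Theorem 2 also gives the exact cost of measuring only a few copies at a time. Consider testers that measure $R$ successive blocks of $b\ge2$ copies. The measurements have finitely many outcomes and may be chosen adaptively, but only classical information passes between blocks.

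**Theorem 3.** Let $n\ge4$ and $0<\varepsilon\le3/10$. The least soundness error of such a tester with perfect completeness is $\Phi_b(\varepsilon)^R$. For fixed $b$ and $\delta$, the number of copies required is therefore

$$
\Big(\frac{b+2}{b-1}+o(1)\Big)\,\varepsilon^{-2}\log\frac1\delta\qquad\text{as }\varepsilon\to0 .
$$

*Proof.* Measuring $P_b$ on each block gives the upper bound.

Conversely, suppose a transcript with effects $E_1,\dots,E_R$ leads to rejection. Then $\prod_i\langle g^{\otimes b}|E_i|g^{\otimes b}\rangle=0$ for all $g=U|\varnothing\rangle$. Each factor is real-analytic on the connected matchgate group, so one of them vanishes identically. That effect satisfies $E_iP_{b,+}=0$.

In any one measurement, the effects with this property sum to at most $\mathbb 1-P_{b,+}$. On input $\psi_\varepsilon$, each block therefore avoids them with conditional probability at least $\Phi_b(\varepsilon)$. This proves the lower bound. Finally, $1-\Phi_b(\varepsilon)=\frac{b(b-1)}{b+2}\varepsilon^2+O(\varepsilon^4)$. ∎

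The case $b=2$ is the factor of four lost by Bell sampling. It can be recovered by keeping the copies and testing them again. The projector onto $\ker\Lambda$ can be measured nondestructively with $\operatorname{poly}(n)$ gates: rotate to the Bell basis, compute whether $\Lambda=0$, measure that bit, and uncompute.

**Proposition 1.** Given $k\ge3$ copies, apply this measurement to $T$ independent, uniformly random pairs, and accept if all pass. Gaussian states are always accepted, and any $\rho$ is accepted with probability at most $f_k(\rho)+\exp(-T/(2k))$.

*Proof.* We use the connection with Kac's walk, which Ref. [7] exploits for three copies. Let $\Lambda_{rs}$ act on copies $r<s$.

The common kernel of the $\Lambda_{rs}$ is $\operatorname{ran}P_k$. Indeed, by Eq. (10) below it is the top eigenspace of the Casimir operator of $\mathfrak{so}(2n)$. On highest weight $\lambda$, this operator is proportional to $\sum_i\lambda_i(\lambda_i+2n-2i)$. Here $|\lambda_i|\le k/2$, so the maximum occurs only at $(k/2,\dots,k/2,\pm k/2)$. Each of these two weight spaces is spanned by a Gaussian tensor power.

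The operators $c_\mu^{(r)}=\Pi^{\otimes(r-1)}\otimes c_\mu\otimes\mathbb 1^{\otimes(k-r)}$ are $2nk$ anticommuting Majoranas. Hence $L_{rs}=\frac12\sum_\mu c_\mu^{(r)}c_\mu^{(s)}$ generate a representation of $\operatorname{Spin}(k)$. It descends to $\operatorname{SO}(k)$ because $\exp(2\pi L_{rs})=(-1)^{2n}$. Since $2L_{rs}=-\Pi_r\cdots\Pi_{s-1}\Lambda_{rs}$, averaging over rotations of the $(r,s)$ plane projects onto $\ker\Lambda_{rs}$.

The walk on $\operatorname{SO}(k)$ that rotates a uniform coordinate plane by a uniform angle has $L^2$ spectral gap $\frac{k+2}{2k(k-1)}\ge\frac1{2k}$ [12, 13]. By the Peter–Weyl theorem, this gap bound holds in every unitary representation. Each random projection therefore fixes $\operatorname{ran}P_k$, and multiplies the expected squared norm of the orthogonal component by at most $1-1/(2k)$. ∎

## 5. Discussion

For $\varepsilon\le3/10$, the Gaussianity testing problem has the same optimal error on any number $n\ge4$ of modes as on four. Mixed inputs make it no harder. Not knowing which Gaussian state to expect costs about three copies.

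The exact formula is not proved for $3/10<\varepsilon\le1/2$. There we determine the sample-complexity only to within fourteen copies, and the threshold $3/10$ comes from our estimates. Theorem 3 assumes perfect completeness and leaves open the constants for few-copy testers with two-sided error. It would also be interesting to find analogous certificates for Slater determinants and bosonic Gaussian states.

## References

1. S. Bravyi, *Lagrangian representation for fermionic linear optics*, Quantum Inf. Comput. 5, 216 (2005).
2. P. S. Tarabunga, *Fermionic non-Gaussianity via Bell sampling: monotones and efficient quantum algorithms*, arXiv:2606.05066.
3. T. Haug, X. Turkeshi and P. Sierant, *Practical tests and witnesses of fermionic non-Gaussianity*, arXiv:2605.26218.
4. M. West and M. Larocca, *Fermionic Gaussianity can be tested with mode-independent sample-complexity*, arXiv:2610.02050.
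5. V. Iyer, B. O'Gorman, O. Parekh, K. Thompson and A. Zhao, *Optimal testing of fermionic and bosonic Gaussian states*, arXiv:2609.39113.
6. M. Yaghubi Rad, R. Puig, S. Hassanandani, L. Coffman, J. Eisert, C. Bravo-Prieto and A. A. Mele, *Testing quantum Gaussianity with constant sample complexity*, arXiv:2609.40270.
7. J. Briët, D. Castro-Silva, M. Walter and F. Witteveen, *Testing bosonic and fermionic Gaussian states with a constant number of copies*, arXiv:2610.06794.
8. A. W. Harrow and A. Montanaro, *Testing product states, quantum Merlin–Arthur games and tensor optimisation*, arXiv:1001.0017.
9. B. Lovitz and A. Lowe, *Nearly tight bounds for testing tree tensor network states*, arXiv:2410.21417.
10. J. Beckey, F. G. Jeronimo and P. Wu, *An optimal analysis of the product test*, arXiv:2607.21477.
11. P. Ring and P. Schuck, *The Nuclear Many-Body Problem*, Springer (1980), Appendix E (Thouless' theorem).
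12. D. K. Maslen, *The eigenvalues of Kac's master equation*, Math. Z. 243, 291 (2003).
13. E. A. Carlen, M. C. Carvalho and M. Loss, *Determination of the spectral gap for Kac's master equation and related stochastic evolution*, Acta Math. 191, 1 (2003).
14. R. Delbourgo and J. R. Fox, *Maximum weight vectors possess minimal uncertainty*, J. Phys. A 10, L233 (1977).
15. C. N. Yang, *Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors*, Rev. Mod. Phys. 34, 694 (1962).

## Appendix A. Further details

We write $\preceq$ for coefficientwise inequality of power series.

**Proof of Lemma 1.** For $\alpha\ge1$ define

$$
\omega^\alpha(a,b,l)=\frac{(a+b+2l)!}{a!\,b!}\left(\frac{(\alpha)_{a+l}(\alpha)_{b+l}}{(\alpha)_{a+b+2l}(\alpha)_l}\right)^2,
$$

so that $\omega_{bl}=\omega^3(k-b-2l,b,l)$. By Eq. (4), for all $0\le j\le k$,

$$
\sum_l\omega^\alpha(k-j-l,j-l,l)\,\frac{(\alpha)_l}{l!}=\frac{k!\,(\alpha)_j(\alpha)_{k-j}}{(\alpha)_k\,j!\,(k-j)!}\le\frac{(\alpha)_j}{j!}.
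$$

Taking $\alpha=3$, multiplying the equality by $x^j$ and summing gives the first claim. Keeping a single term instead gives

$$
\omega^\alpha(a,b,l)\le\frac{(\alpha+l)_b}{(1+l)_b}\le\frac{(\alpha)_b}{b!}.
$$

For $l\ge m$, the identity $(3)_{m+i}=(3)_m(3+m)_i$ shows that $\omega^3(a,b,l)=\theta_m\,\omega^{3+m}(a,b,l-m)$. The second claim follows. ∎

**Proof of Lemma 2.** Let $\Gamma=\langle\exp(t'\xi+s'Q),\exp(t\xi+sQ)\rangle_{\rm F}$, a power series in four real variables. Since $\xi$ and $Q$ do not involve $e$,

$$
\frac{\|H\|_{\rm F}^2}{k!}=\sum_{b+2l=b'+2l'}\sqrt{b!\,\omega_{bl}\;b'!\,\omega_{b'l'}}\;\,[t^bs^lt'^{b'}s'^{l'}]\,\Gamma . \tag{8}
$$

By Takagi's factorisation, a unitary change of variables gives $Q=\frac12\sum_i\sigma_iw_i^2$. In these variables,

$$
\sum_i|\xi_i|^2=x,\qquad\sum_i\sigma_i\xi_i^2=0,\qquad\sum_i\sigma_i^2|\xi_i|^2=x\tau .
$$

The Fischer inner product is the $L^2$ inner product for the standard complex Gaussian measure. Integrating one variable at a time gives

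$$
\Gamma=D(ss')\exp\sum_i\frac{X_i}{1-ss'\sigma_i^2},\qquad
X_i=tt'|\xi_i|^2+\frac{\sigma_i}2\big(t^2s'\xi_i^2+t'^2s\,\bar\xi_i^{\,2}\big).
$$

Since $\sum_iX_i=xtt'$, the exponent is $xtt'+Y$, where $Y=\sum_iX_i\,ss'\sigma_i^2/(1-ss'\sigma_i^2)$. As $\sigma_i\le\sigma$, the coefficients of $Y$ are bounded in modulus by those of

$$
\hat Y=\frac{x\tau\,ss'}{1-\sigma^2ss'}\Big(tt'+\frac\sigma2(t^2s'+t'^2s)\Big).
$$

The part $D(ss')\exp(xtt')$ of $\Gamma$ contributes exactly $\mathcal W[D]$ to (8). The remainder is majorised by $D(ss')\exp(xtt')(\exp\hat Y-1)$. All of its monomials have $l,l'\ge1$, so Lemma 1 bounds their weights in (8) by $\theta_1\sqrt{(4)_b(4)_{b'}}$. This bound does not depend on $l,l'$, and we sum over them by setting $s=s'=1$. The remainder therefore contributes at most $\theta_1D(1)(S_4(\zeta)-S_4(0))$, where

$$
S_\alpha(z)=\sum_{b,b'}\sqrt{(\alpha)_b(\alpha)_{b'}}\;[t^bt'^{b'}]\exp\Big((x+z)tt'+\frac{\sigma z}2(t^2+t'^2)\Big).
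$$

Applying Lemma 1 with $m=0$ to all of $\Gamma$ likewise gives $\|H\|_{\rm F}^2/k!\le D(1)S_3(\zeta)$.

Clearly $S_\alpha(0)=(1-x)^{-\alpha}=E_\alpha(0)$. Next, we have

$$
(\alpha)_{i+2j}=(\alpha)_i(\alpha+i)_{2j},\qquad \sqrt{(\alpha+i)_{2j}}\le2^j\Big(\frac{\alpha+i+1}2\Big)_j .
$$

Expanding the exponential and using the binomial series, we obtain

$$
S_\alpha(\zeta)\le\sum_i\frac{(\alpha)_i}{i!}(x+\zeta)^i(1-\sigma\zeta)^{-(\alpha+i+1)}=E_\alpha(\zeta).
$$

All these series converge. Indeed, $x\le1/3$ and (C3) give $\zeta\le1/8$, and so $x+(1+\sigma)\zeta<1$. ∎

**Proof of Lemma 3.** Put $\lambda_i=\sigma_i^2/x$ and $\eta=\max(\lambda_1-1,0)\in[0,1]$. We claim that for $r\ge2$,

$$
\sum_i\lambda_i^r\le6+\eta(2^r-6). \tag{9}
$$

If $\eta=0$, this follows from $\sum_i\lambda_i\le6$. Otherwise (C2) gives $\lambda_i\le1-\eta$ for $i\ge2$, and these $\lambda_i$ sum to at most $5$. By convexity, the left side of (9) is then at most

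$$
(1+\eta)^r+5(1-\eta)\le\eta2^r+6(1-\eta).
$$

Now define

$$
G(u)=\sum_{r\ge2}\frac{2^r-6}{2r}u^r=2u-\tfrac12\log(1-2u)+3\log(1-u),
$$

and, for $0\le t\le1$, let $D_t(y)=(1-xy)^{-3}\exp(tG(xy))$. The series $\log D_t$ has nonnegative coefficients, and hence so does $D_t$. By (9) and (C2), we have $\log D+2\tau y\preceq\log D_\eta$. Exponentiating gives

$$
D+2\tau y\preceq D_\eta .
$$

The only negative term of $G$ is $-u^2/2$, so $G(u)/u^2$ is increasing. Also

$$
G(1/3)=\tfrac23+\tfrac12\log3-3\log\tfrac32=-0.00042\ldots<0 .
$$

Thus $D_t(1)\le(1-x)^{-3}$ for $x\le1/3$ and all $t\in[0,1]$, which proves the first claim.

Now let $x\le1/10$. We have $W_2\ge\theta_2$, while Lemma 1 gives $W_l\le\theta_2(1-x)^{-5}$ for $l\ge2$. The terms of $G(x)$ with $r\ge3$ sum to at most $\sum_{r\ge3}(2x)^r/6\le x^2/6$. Therefore

$$
\frac{d}{dt}\mathcal W[D_t]=\mathcal W[G(xy)D_t]\le\theta_2x^2\Big(-\frac12+\frac{(1-x)^{-8}}6\Big)\le0 .
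$$

Since $W_1\ge\theta_1$, we conclude that $\mathcal W[D]+2\tau\theta_1\le\mathcal W[D_\eta]\le\mathcal W[D_0]=p_k(x)$. ∎

**Proof of Lemma 4.** We combine a second-derivative test with the minimal-variance characterisation of highest-weight states [14].

Let $h$ range over the $\binom{2n}2$ operators $ic_\mu c_\nu$ with $\mu<\nu$, and let $h^{(k)}$ be the sum of $h$ over the $k$ copies. From $h^2=\mathbb 1$ and $\sum_hh\otimes h=n-\Lambda^2/2$, we get

$$
\sum_h(h^{(k)})^2=k\binom{2n}2+k(k-1)n-\sum_{r<s}\Lambda_{rs}^2 . \tag{10}
$$

The last sum vanishes on $\operatorname{ran}P_k$.

Let $\rho$ be a local maximum. We have $f_k(\rho)>0$, since the occupation basis states are Gaussian. Put $\varrho=P_k\rho^{\otimes k}P_k/f_k(\rho)$ and

$$
\rho_t=\frac{\exp(th/2)\,\rho\,\exp(th/2)}{\operatorname{tr}[\rho\exp(th)]}.
$$

As $h^{(k)}$ commutes with $P_k$,

$$
\log\frac{f_k(\rho_t)}{f_k(\rho)}=\log\operatorname{tr}[\varrho\exp(th^{(k)})]-k\log\operatorname{tr}[\rho\exp(th)].
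$$

The first derivative vanishes at $t=0$, so $\langle h^{(k)}\rangle_\varrho=k\langle h\rangle_\rho$. Summing the second derivatives over $h$ and using (10) gives

$$
0\ge\sum_h\big(\operatorname{Var}_\varrho h^{(k)}-k\operatorname{Var}_\rho h\big)=k(k-1)\Big(n-\sum_h\langle h\rangle_\rho^2\Big).
$$

A matchgate brings the real antisymmetric covariance matrix of $\rho$ to $2\times2$ block form. In that frame,

$$
\sum_h\langle h\rangle_\rho^2=\sum_{j=1}^n\langle ic_{2j-1}c_{2j}\rangle^2 .
$$

This reaches $n$ only if every mode has a definite occupation. Hence $\rho$ is a pure Gaussian state. ∎

**Proof of Lemma 5.** By Takagi's factorisation, there are orthonormal $u,v\in\bigwedge^2\mathbb C^n$ with $\langle\chi|u\wedge u\rangle=s_1$ and $\langle\chi|v\wedge v\rangle=s_2$. Write $u=\sum_{i<j}U_{ij}|ij\rangle$ and $v=\sum_{i<j}V_{ij}|ij\rangle$, with $U,V$ antisymmetric. Expanding $(u\wedge u)_{ijkl}=2(U_{ij}U_{kl}-U_{ik}U_{jl}+U_{il}U_{jk})$ gives

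$$
\langle u\wedge u|v\wedge v\rangle=2\langle u|v\rangle^2-\operatorname{tr}[(U^\dagger V)^2],
$$

an identity valid for any two vectors in $\bigwedge^2\mathbb C^n$. Hölder's inequality for Schatten norms gives $|\operatorname{tr}[(U^\dagger V)^2]|\le\|U\|_4^2\|V\|_4^2$. So the vector $\phi=s_1\,u\wedge u+s_2\,v\wedge v$ satisfies

$$
\|\phi\|^2\le2(s_1^2+s_2^2)-\big(s_1\|U\|_4^2-s_2\|V\|_4^2\big)^2\le2(s_1^2+s_2^2).
$$

The claim follows from $s_1^2+s_2^2=\langle\chi|\phi\rangle\le\|\chi\|\,\|\phi\|$. ∎

**Proof of Lemma 6.** Write $\bar w=\sum_iv^{(i)}\otimes r_i$, and let $v_{2m}$ be the $2m$-particle part of $v^{(0)}$. Set

$$
Q(w)=\sum_{m\ge2}\frac1m\langle v_2\wedge v_{2m-2}|\chi_{2m}\rangle+\sum_{i\ge1}\langle v^{(i)}|\varnothing\rangle\,\langle v^{(0)}|\chi^{(i)}\rangle .
$$

This form does not involve $e$. When $\bar w=g\otimes r$, every $v^{(i)}$ is a multiple of $g$, so Eq. (5) gives (C1).

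Three groups of variables occur in $Q$: the two-particle coordinates of $v^{(0)}$, its coordinates with at least four particles, and the vacuum coordinates of the $v^{(i)}$ with $i\ge1$. On these,

$$
M=\begin{pmatrix}M_0&C\\C^T&0\end{pmatrix},\qquad M_0=\begin{pmatrix}A&B\\B^T&0\end{pmatrix}.
$$

Here $A$ comes from the term $m=2$, $B$ comes from the terms $m\ge3$, and the columns of $C$ are the $\chi^{(i)}$. Split $x=x_A+x_B+x_C$ accordingly:

$$
x_A=\|\chi_4\|^2,\qquad x_B=\sum_{m\ge3}\|\chi_{2m}\|^2,\qquad x_C=\sum_{i\ge1}\|\chi^{(i)}\|^2 .
$$

Counting the pairs in each occupied set gives the Hilbert–Schmidt norms

$$
\|A\|_2^2=6x_A,\qquad\|B\|_2^2=\sum_{m\ge3}\frac1{m^2}\binom{2m}2\|\chi_{2m}\|^2\le2x_B,\qquad\|C\|_2^2=x_C .
$$

Hence

$$
\tfrac12\sum_i\sigma_i^2\le3x-x_B-2x_C. \tag{11}
$$

For the operator norm of $B$ we use Yang's bound [15], in the form $\|v_2\wedge v_{2m-2}\|\le\sqrt m\,\|v_2\|\,\|v_{2m-2}\|$. To see this bound, choose modes in which $v_2=\sum_j\mu_j|2j-1,2j\rangle$ with $\mu_j\ge0$. In terms of annihilation operators, the adjoint of wedging with $v_2$ is $\sum_j\mu_ja_{2j}a_{2j-1}$. Any $2m$-particle vector $\phi$ has $\sum_j\|a_{2j}a_{2j-1}\phi\|^2\le m\|\phi\|^2$, and Cauchy–Schwarz gives the bound. A further Cauchy–Schwarz inequality over $m\ge3$ gives $\|B\|_\infty^2\le x_B/3$.

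Let $K(X)$ be the sum of the two largest eigenvalues of $XX^\dagger$. By Ky Fan's inequality, $K$ of a block matrix is at most the sum of $K$ over its blocks. Lemma 5 then gives

$$
\sigma_1^2+\sigma_2^2\le K(A)+2K(B)+2K(C)\le2x_A+\tfrac43x_B+2x_C\le2x .
$$

Finally, among the three groups of variables, $\xi$ has support only in the second, where its squared norm is $x-x_C$. The corresponding diagonal block of $M$ vanishes, so $\xi^\dagger M\bar\xi=0$. Moreover,

$$
\tau\le\Big(\frac{x_B}3+x_C\Big)\frac{x-x_C}x\le\frac{(x+2x_C)(x-x_C)}{3x}\le\frac{3x}8 .
$$

This proves (C3). The first inequality also gives $2\tau\le x_B+2x_C$, which together with (11) completes (C2). ∎

**Proof of Lemma 7.** For $g\in\mathcal G_+$, Eq. (5) gives $g_\varnothing g_{1234}=g_{12}g_{34}-g_{13}g_{24}+g_{14}g_{23}$. Therefore

$$
2|g_\varnothing g_{1234}|\le\sum_{i<j}|g_{ij}|^2,
$$

and so $|g_\varnothing|+|g_{1234}|\le1$. It follows that $|\langle g|\psi_\varepsilon\rangle|\le\sqrt{1-\varepsilon^2}$, with equality at the vacuum. Odd Gaussian states are orthogonal to $\psi_\varepsilon$.

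Now work in the eight-dimensional even space of the first four modes. Put

$$
e=w_\varnothing,\qquad u=w_{1234},\qquad Q_0=w_{12}w_{34}-w_{13}w_{24}+w_{14}w_{23}.
$$

Then $\psi_\varepsilon=\sqrt F(e+\xi)$ with $\xi=\sqrt x\,u$, and $Q=\sqrt x\,Q_0$ satisfies (C1) on all of $\mathcal G_+$. The polynomial $H$ of Eq. (3) thus satisfies $P_kH=P_k(e+\xi)^{\otimes k}$.

Let $q=eu-Q_0$. The identities

$$
Q_0(\partial)Q_0^l=l(l+2)Q_0^{l-1},\qquad
(a+1)(b+1)\kappa_{a+1,b+1,l}=(l+1)(l+3)\kappa_{a,b,l+1}
$$

show that $q(\partial)H=0$. In the Fischer inner product, this says that $H$ is orthogonal to every multiple of $q$.

The scalar multiples of the even four-mode Gaussian states form the irreducible quadric $q=0$. Any symmetric tensor on this eight-dimensional space that is orthogonal to all their $k$-th powers is therefore a multiple of $q$. Hence $H$ lies in the span of those powers, and $P_kH=H$.

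The terms of $H$ are orthogonal, and the first identity above gives $\|Q_0^l\|_{\rm F}^2=l!\,(3)_l$. By Lemma 1,

$$
f_k(\psi_\varepsilon)=F^k\,\frac{\|H\|_{\rm F}^2}{k!}=F^k\sum_{b,l}\omega_{bl}\,x^{b+l}\frac{(3)_l}{l!}=F^kp_k(x)=\Phi_k(\varepsilon).\qquad∎
$$
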